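# Sampling Chordal Graphs by Simplicial Moves: The Mixing Time for Every Treewidth Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Bezáková proposed sampling connected chordal graphs of treewidth at most $r$ by repeatedly detaching a simplicial vertex and attaching it to another clique. We study this Markov chain with the new clique chosen uniformly. We prove that on $n$ labeled vertices, for every $1\le r\le n-1$, its mixing time is $2^{\min(r,n/2)}$ up to a factor $n^{C}$, where $C$ is an absolute constant. The chain therefore mixes rapidly if and only if $r=O(\log n)$. The lower bound holds for every chain that uses these moves and preserves the uniform distribution. The upper bound rests on dismantling a chordal graph tallest branch first.

## Introduction

Algorithms for graphical models are often tested on random chordal graphs, and their cost is governed by the treewidth. Sun and Bezáková (2020) proposed generating such instances by moving one simplicial vertex at a time. They argued that these moves connect the state space, and they sketched a mixing bound for trees with a prescribed number of leaves. They left open whether the chain mixes rapidly for larger treewidth.

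Hébert-Johnson, Lokshtanov, and Vigoda (2023) later gave an exact sampler that uses $O(n^7)$ arithmetic operations. It is based on dynamic programming and does not address the chain. Chordal graphs have also been counted asymptotically, both for fixed treewidth (Castellví et al. 2024) and with no bound (Bender, Richmond, and Wormald 1985). The closest mixing results that we know concern leaf moves on trees (Aldous 2000; Caraceni and Stauffer 2020; Féray and Teyssier 2026).

In this paper we determine the mixing time, up to a polynomial factor, for all treewidth bounds at once. It is polynomial exactly when $r=O(\log n)$, which is also the range in which junction tree tables for binary variables have polynomial size. The obstruction is that a vertex can enter or leave a largest clique only as a simplicial vertex of that clique, and such states are rare. Most of the work goes into showing that there is no worse obstruction.

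We shrink one graph while growing another, as Bravyi et al. (2012) and Caraceni and Stauffer (2020) do for Catalan structures. Their arguments grow a uniform object exactly, one leaf at a time. Such growth rules exist for some random trees but not for all (Luczak and Winkler 2004; Fleurat 2024). We use instead a deterministic deletion order, whose congestion we control by an analog of Kolmogorov's survival estimate for critical branching processes. When the treewidth is large, we also average out the vertices of low degree, which gives the exact base of the exponential.

## Brief Preliminaries

A graph is *chordal* if it has no induced cycle of length at least four. Its treewidth is then one less than its largest clique size. A vertex is *simplicial* if its neighborhood is a clique. Cliques need not be maximal.

A chordal graph can be reduced to any of its cliques by repeatedly deleting simplicial vertices (Dirac 1961). Hence, with $n$ vertices and treewidth at most $k$, it has at most $n2^k$ nonempty cliques. At most $nk$ of them have size $k$, and at most $n$ have size $k+1$. Gluing chordal graphs along a clique preserves chordality.

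Let $\Omega$ be the set of connected chordal graphs on $[n]$ with treewidth at most $r$. The mixing time $t_{\rm mix}$ is the number of steps needed, from the worst start, to come within total variation distance $1/4$ of stationarity. We use two standard bounds (Levin and Peres 2017).

- A symmetric chain on $\Omega$ with nonnegative eigenvalues and spectral gap $\gamma$ has $t_{\rm mix}\le\lceil\gamma^{-1}\ln(4|\Omega|)\rceil$.
- If a set has stationary probability $p\le1/2$, and a stationary step goes from it to its complement with probability $q$, then $t_{\rm mix}\ge p/(4q)$.

We write $a\lesssim b$ if $a\le n^{C}b$ for an absolute constant $C$, and $a\approx b$ if $a\lesssim b\lesssim a$. The $L^2$ norm of a random variable is $\|\cdot\|$.

Let $\sigma$ be a uniform ordering of at most $n$ items, and let $\tau$ range over the swaps of two adjacent positions. Every permutation is a product of at most $n^2$ such swaps, so the triangle inequality gives
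$$\operatorname{Var}g(\sigma)\le n^4\max_\tau\|g(\sigma)-g(\sigma\tau)\|^2.\tag{1}$$

## Results

A *move* detaches a simplicial vertex and attaches it to a nonempty clique with at most $r$ vertices. Sun and Bezáková propose the clique as a random subset of a random $r$-set. For $2\le r\le n-2$ this favors smaller cliques and is not symmetric. We keep their moves and choose the clique uniformly. For $r=1$ the two chains coincide.

**Algorithm 1** One step of the simplicial vertex chain

```
Choose a vertex v uniformly at random.
if v is simplicial then
    Choose uniformly a nonempty clique Q of G − v with |Q| ≤ r.
    Replace the neighborhood of v by Q.
```

A step takes polynomial time, since the cliques can be grouped by their first vertex in an elimination ordering.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge3$ and $1\le r\le n-1$, Algorithm 1 satisfies*
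$$n^{-C}\,2^{\min(r,n/2)}\le t_{\rm mix}\le n^{C}\,2^{\min(r,n/2)}.$$
*The lower bound holds for every chain on $\Omega$ that makes at most one move per step and preserves the uniform distribution.*

The chain is an average of $n$ orthogonal projections, so it is symmetric and has nonnegative eigenvalues. It is irreducible: following an elimination ordering that ends at vertex 1, we can turn all other vertices into leaves at 1. We may therefore assume that $n$ is large.

Fix $f:\Omega\to\mathbb R$, and let $f_v(G)$ be the mean of $f$ after updating $v$. Put
$$\mathcal E(G)=\sum_v(f(G)-f_v(G))^2,\qquad \mathcal E(\mathcal S)=\sum_{G\in\mathcal S}\mathcal E(G).$$
The Dirichlet form is $\mathcal E(\Omega)/(n|\Omega|)$. If $G$ and $G'$ differ by a move, then
$$(f(G)-f(G'))^2\le2\mathcal E(G)+2\mathcal E(G').\tag{2}$$

For a set $R$ of $k\le r$ vertices, let $\Omega_R$ consist of the graphs in $\Omega$ that have treewidth at most $k$ and contain $R$ as a clique. Let $\bar f(R)$ be the mean of $f$ on $\Omega_R$. We first bound the variance on each $\Omega_R$, and then combine these sets. The argument splits at $\kappa=\lceil A\log_2n\rceil$, where $A$ is a large absolute constant chosen in Lemma 6.

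### Branches

**Lemma 1.** *Let $K$ be a clique of a chordal graph $G$ of treewidth at most $k$, and let $D$ be a component of $G-K$. Some vertex of $D$ is adjacent to all of $N(D)$. If $|N(D)|=k$, this vertex is unique.*

*Proof.* Reduce $G$ to $K$ by deleting simplicial vertices. Until its last vertex is deleted, $D$ stays connected and $N(D)$ does not change, so that last vertex qualifies. If two vertices qualify, then by chordality so does every vertex on a shortest path between them in $D$. This gives a clique of size $|N(D)|+2$. □

Fix $k$. Through Lemma 7, all graphs are chordal with treewidth at most $k$. Like Hébert-Johnson, Lokshtanov, and Vigoda (2023), we decompose them into components attached to cliques.

An *$l$-branch*, for $1\le l\le k$, consists of an ordered $l$-clique $K$, its *base*, and a nonempty connected set $D$ of labeled *nodes* with $N(D)=K$. Its *head* is the node of least label that is adjacent to all of $K$. A *rooted graph* is a connected graph with a distinguished $k$-clique $R$. Equivalently, it is a set of branches with bases in $R$.

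Removing the head from $D$ splits it into smaller branches, whose heads are its *children*. Repeating this arranges the nodes in a forest. Let $K_u$ be the base of the branch headed by $u$, and let $d_u=|K_u|$. We order $K_u$ from oldest to youngest: first the vertices of the original base or root, then the ancestors of $u$ by depth.

Call $u$ *full* if $d_u=k$. A *slot* of $u$ is a set $Q$ with $u\in Q\subseteq K_u\cup\{u\}$ and $|Q|\le k$. The base of each child of $u$ is a slot of $u$. Leaves of the forest are simplicial, and deleting a subtree does not change the rest of the forest. The *height* of a node or its branch is the number of nodes on a longest downward path.

Give an object with $s$ nodes the weight $x^s/s!$, and let $B_l(x)$ be the total weight of the $l$-branches. By Lemma 1, coefficientwise,
$$B_l\le y_l:=xe^{\Lambda_l},\qquad B_k=y_k,\qquad\text{where }\ \Lambda_d=\sum_{l=1}^k\binom d{l-1}B_l.\tag{3}$$
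Let $\rho=\rho_k$ be the radius of convergence of $B_k$. Since $xB_l\le B_k$, every $B_l$ converges below $\rho$. Put $x_0=k2^{-k}\ln2$ and $\psi_d=2^{d-k}$.

**Lemma 2.** *We have $0<\rho_{k+1}\le\rho_k$ and $kB_k(\rho)\le1$. As $k\to\infty$, $\rho_k=(1+o(1))x_0$. For large $k$, $x\le\rho$ and $0\le d\le k$,*
$$\Lambda_d\le\sum_{l\le k}\binom d{l-1}y_l\le k\psi_d,\qquad \sum_{l<k}\binom d{l-1}y_l\psi_l\le2^{-k/3}\psi_d.\tag{4}$$

*Proof.* A $k$-branch with $s$ nodes is determined by its tree and its slots. So there are at most $s^{s-1}2^{ks}$ of them, and $\rho\ge e^{-1}2^{-k}$. Every branch is a connected graph, and every connected graph is a set of 1-branches at a vertex. Thus $\rho_k$ is also the radius of convergence for connected chordal graphs of treewidth at most $k$, which is nonincreasing in $k$.

Differentiating (3) gives $B_k'>kB_kB_k'$ for $0<x<\rho$, so $kB_k(\rho)\le1$. Since $B_k\ge xe^{(2^k-1)x}$, it follows that $\rho\le x_0$ for large $k$.

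Fix $a\in[1/2,1]$ and $\delta\in(0,1/2)$, and let $x\le ax_0$. For large $k$, we claim that nonnegative numbers with $b_k\le1/k$ and $b_l\le x\exp((1+\delta)a2^lx_0)$ for $l<k$ satisfy
$$\sum_l\binom d{l-1}b_l\le(1+\delta)a2^dx_0\qquad(0\le d\le k).\tag{5}$$
There are three kinds of terms.

- For $l\le k-\sqrt k$ we have $b_l\le(1+o(1))ax_0$. These terms contribute at most $(1+o(1))a2^dx_0$.
- Terms with $k-\sqrt k<l<k$ occur only if $d>k-\sqrt k-1$. They contribute at most $2^{o(k)}x_02^{(1+\delta)k/2}=o(2^dx_0)$.
- The term $l=k$ occurs only if $d\ge k-1$. It is at most $1=o(2^dx_0)$.

Now apply (5), by induction on $j$, to the weights of the branches of height at most $j$. First take $a=1-\delta$ and $x=ax_0$. The condition on $b_k$ persists because $x\exp((1-\delta^2)k\ln2)\le1/k$. Hence $\rho\ge(1-\delta)x_0$.

Next take $a=1$, $\delta=0.1$ and $x\le\rho$, where $b_k\le1/k$ is already known. This gives $\Lambda_l\le1.1\cdot2^lx_0$. So (5) applies to $b_l=y_l$, which proves the first part of (4).

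In the second part, the terms with $l\le k-\sqrt k$ contribute at most $4x_0(3/2)^d\psi_d\le4k(3/4)^k\psi_d$. The other terms contribute at most $2^{-0.45k+o(k)}\psi_d$. □

Let $\lambda_j(x)$ be the part of $\Lambda_k(x)$ that comes from branches of height at least $j$. The sequence $\lambda_j$ is nonincreasing, and $\lambda_1(\rho)=O(k)$. The next lemma is our survival estimate.

**Lemma 3.** *$\sum_{j=1}^n\lambda_j(\rho)=O(k+\log n)$, with an absolute implied constant.*

*Proof.* Take $\rho/2\le x<\rho$, and draw a $k$-branch with probability proportional to its weight. Its expected size is finite. Let $\nu_d$ be the expected number of nodes with $d_u=d$, and let $a_j$ be the expected number of nodes of height at least $j$. The expected number of slots of size $l$ is $s_l=\sum_d\nu_d\binom d{l-1}$.

Cutting off a subtree and marking its slot is injective. So, the head aside, the expected number of nodes whose branch lies in a given class of $l$-branches is at most $s_l$ times the weight of that class. We call this the *cutting bound*. It also holds when the slots are restricted by a condition on the path leading to them.

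Call a full node $u$ *free* if $K_b\not\subseteq K_u$ for every proper ancestor $b$. Let $\nu^*$ be the expected number of free nodes. No node in the branch of a free node is adjacent to all of such a $K_b$. We can therefore replace this branch by any other $k$-branch, with any interleaving of the labels, without changing the rest of the tree. Hence the expected number of free nodes whose branch has a given property is $\nu^*$ times the probability of that property.

By (3), the number of children of the head with height at least $j$ is Poisson with mean $\lambda_j$. Counting such children beyond the first at each free node gives
$$a_j-a_{j+1}\ge\nu^*\varphi(\lambda_j),\qquad\varphi(\lambda):=\lambda-1+e^{-\lambda}\ge\tfrac13\min(\lambda,\lambda^2).\tag{6}$$
We claim that, for an absolute constant $C_0$ and all $j\ge1$,
$$a_{j+2}\le C_0\nu^*\lambda_j.\tag{7}$$

First let $k$ be large, and put $Y=\sum_{l<k}s_ly_l\psi_l$. The cutting bound gives $\nu_l\le s_ly_l$ for $l<k$, so (4) gives $Y\le2^{-k/3}(Y+\nu_k)$. Thus $Y=o(\nu_k/k)$, and $\nu_{k-1}\le2Y$.

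Marking one child shows that the $l$-branches of height greater than $j$ weigh at most $y_l\lambda_j$. Doing so twice and using (4) shows that those of height greater than $j+1$ weigh at most $ky_l\psi_l\lambda_j$. Since $s_k=k\nu_k+\nu_{k-1}$ and $\nu_k\ge1$,
$$a_{j+2}\le(1+s_kB_k+kY)\lambda_j\le4\nu_k\lambda_j.$$

It remains to show that most full nodes are free. Suppose that $u$ is full and $K_b\subseteq K_u$ for a proper ancestor $b$. Then $b$ is not full, because $K_u$ also contains the parent of $u$. Let $b'$ be the nearest ancestor of $u$ that is not full. Then $d_{b'}=k-1$, and $K_b$ is an initial segment of $K_{b'}$. So the oldest vertex of $K_{b'}$ lies in every base on the path from $b'$ down to $u$.

This leaves one possible slot at $b'$ and $k-1$ at each later node. By the cutting bound,
$$\nu_k-\nu^*\le\nu_{k-1}B_k\sum_{i\ge0}((k-1)B_k)^i\le\nu_{k-1}=o(\nu_k),$$
which proves (7) for large $k$.

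For bounded $k$, the cutting bound gives $a_{j+2}=O(\lambda_j\sum_d\nu_d)$. At the slot $\{u\}$ of any node, we can attach the $k$th power of a path $u,v_1,\dots,v_{k+1}$, with increasing labels on the $v_i$. This does not change the rest of the tree, and $v_{k+1}$ is free. Thus $\nu^*\ge\frac{x^{k+1}}{(k+1)!}\sum_d\nu_d$, and (7) follows again.

Finally, fix an integer $t\ge\max(3,6C_0)$ and let $\Sigma=\sum_{j\le n}\lambda_j$. For $j\ge t$ we have $\lambda\le t/j+3(j/t)\varphi(\lambda)$. Summing by parts with (6) and (7) gives
$$\Sigma\le t\lambda_1+t\ln n+\frac3{t\nu^*}\Big(ta_t+\sum_{j=t}^na_j\Big)\le t\lambda_1+t\ln n+\tfrac12(t\lambda_1+\Sigma).$$
So $\Sigma=O(k+\log n)$. Let $x$ increase to $\rho$. □

### Small treewidth

We *dismantle* a rooted graph by processing its branches in order of nonincreasing height, breaking ties by labels. To process a branch, we process its child branches in the same way and then delete its head. Each node is simplicial when it is deleted. Let $G|i$ be what is left when $i$ nodes remain.

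Say that $G$ *extends* $H$ if $H$ arises from $G$ by deleting subtrees in the following way. For some node $u_0$ of $H$, with successive ancestors $u_1,u_2,\dots$, every maximal deleted subtree either hangs from $R$, or hangs from some $u_j$ and has height at least $j$. By convention, every rooted graph extends $R$.

The point of our order is that $G$ extends $G|i$. Indeed, let $u_0$ be the next node to be deleted. A subtree already deleted at $u_j$, for $j\ge1$, was at least as tall as the original subtree of $u_{j-1}$, which has height at least $j$.

**Lemma 4.** *Let $k\le\kappa$ and $1\le N\le n$.*

*(a) The number of rooted graphs with $N$ nodes and the number of $k$-branches with $N$ nodes are both $\approx N!\rho^{-N}$.*

*(b) If $G$ is uniform in either class, then $\Pr(G|i=H)\lesssim\rho^i/i!$ for all $i\le N$ and all $H$. Here labels are compared by their relative order.*

*Proof.* By (4), all rooted graphs together have weight $\exp(\sum_{d<k}\Lambda_d)=e^{O(k)}\lesssim1$ at $x=\rho$. This gives the upper bounds in (a). By Lemma 3, the graphs of all sizes that extend a given $H$ with $i\le n$ nodes have total weight at most
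$$\frac{\rho^i}{i!}\,n\exp\Big(O(k)+\lambda_1+\sum_{j\le n}\lambda_j\Big)\lesssim\frac{\rho^i}{i!}.\tag{8}$$

For the lower bounds we use a splitting argument of the kind used for lattice trees (Janse van Rensburg 1992). Let $\rho e_s$ be the total weight of the $k$-branches whose tree has $s$ edges. For $s\ge2$, the tree splits at a node into two subtrees, each with at least $s/3$ edges. One of them consists of a set of child branches of that node. By (3), such sets with $i$ nodes weigh at most $e_i$. Hence
$$e_s\le s^2\max_{s/3\le i\le2s/3}e_ie_{s-i},$$
and $\beta_s=21s^2e_s$ satisfies $\beta_s\le\max_i\beta_i\beta_{s-i}$ over the same range.

If $\beta_s<1$ throughout $[N,3N]$, induction makes $\beta_s$ decay exponentially, contrary to the definition of $\rho$. So for some $s\in[N,3N]$ the $k$-branches with $s+1$ nodes have weight $\gtrsim1$. Each of them extends a $k$-branch with $N$ nodes. By (8), the $k$-branches with $N$ nodes also have weight $\gtrsim1$. This proves (a), and (b) follows from (a) and (8). □

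From now on $N=n-k$, and $\sigma$ is an independent uniform ordering of $[n]\setminus R$. To *name a graph forward* is to rename its nodes $\sigma_1,\sigma_2,\dots$, starting with the node that is deleted last. To name it *backward*, we use $\sigma_N,\sigma_{N-1},\dots$ instead. A renamed graph keeps its original deletion order.

**Lemma 5.** *If $|R|=k\le\min(\kappa,r)$, then $\sum_{G\in\Omega_R}(f(G)-\bar f(R))^2\lesssim\mathcal E(\Omega_R)$.*

*Proof.* Take independently a uniform rooted graph $G$, named forward, and a uniform $k$-branch $T$ on $R$, named backward, each with $N$ nodes. Let
$$X_t(\sigma)=(G|t)\cup(T|N-t).$$
These graphs lie in $\Omega_R$, consecutive ones differ by a move, and $X_N$ is uniform.

The nodes of the $T$-part form a component of $X_t-R$ or the empty set. So a given graph $X$ splits into the two parts in at most $n+1$ ways. By Lemma 4,
$$\Pr(X_t=X)\lesssim\binom Nt^{-1}\frac{\rho^t}{t!}\,\frac{\rho^{N-t}}{(N-t)!}\lesssim\frac1{|\Omega_R|}.\tag{9}$$
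Put $\eta^2=\mathcal E(\Omega_R)/|\Omega_R|$. By (2), $\|f(X_N)-f(X_t)\|\lesssim\eta$ for every $t$. Given $\sigma$, the graphs $X_N$ and $X_0$ are independent. Hence $\mathbb E\operatorname{Var}(f(X_N)\mid\sigma)\lesssim\eta^2$.

Let $\tau$ swap positions $t-1$ and $t$. Both $X_t(\sigma)$ and $X_{t-2}(\sigma\tau)$ arise from one common graph by adding the same two vertices, each simplicial when added. At most four moves connect them: park both vertices as leaves at $R$, and then place them.

A graph has at most $n^22^k\lesssim1$ neighbors in $\Omega_R$, so the intermediate graphs also have point probabilities $\lesssim1/|\Omega_R|$. Thus $\|f(X_N(\sigma))-f(X_N(\sigma\tau))\|\lesssim\eta$. By (1), $\operatorname{Var}\mathbb E(f(X_N)\mid\sigma)\lesssim\eta^2$. Adding the two variance bounds proves the lemma. □

### Large treewidth

Now let $k\ge\kappa$ and $\ell=\lfloor0.99k\rfloor$. Rooted graphs here have vertex sets between $R$ and $[n]$, and $|H|$ counts all vertices of $H$.

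A *port* is a nonempty clique with fewer than $\ell$ vertices that lies in a clique with more than $\ell$ vertices. A *pendant* is a node whose neighborhood is a port. Let $c(H)$ and $p(H)$ be the numbers of ports and pendants of $H$. A pendant lies in no clique with more than $\ell$ vertices, and hence in no port. So pendants are pairwise nonadjacent, and deleting all of them leaves a graph without pendants, the *skeleton*.

The *fiber* $\mathcal F(H)\subseteq\Omega_R$ consists of the graphs obtained by attaching each vertex outside $H$ to a port of $H$. Its size is $\Phi(H)=c(H)^{n-|H|}$. The fibers of the graphs without pendants partition $\Omega_R$. In general, if $G\in\mathcal F(H)$, then $H$ arises by deleting some pendants of $G$, and the others remain pendants in $H$. Therefore
$$\sum_Hn^{-p(H)}\mathcal E(\mathcal F(H))\le(1+1/n)^n\,\mathcal E(\Omega_R).\tag{10}$$

Call a node *small* if $d_u<\ell$, and *medium* if $\ell\le d_u<k$. Put $c_0=\sum_{j\le\ell-2}\binom kj$, so that $(1-1/n)2^k\le c_0\le c(R)\le2^k$. Adding a full leaf creates exactly $c_0$ ports. A medium leaf creates at most $2^{k-1}\le0.51c_0$ ports, and a small leaf creates none.

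With $M=n-|H|$ and $0\le m\le M$, define
$$V(m,L,c)=\frac{(ek)^mc^L}{L!},\qquad Z_m(H)=M!\,V\big(m,M-m,c(H)+mc_0\big),\qquad Z(H)=\max_mZ_m(H).$$
A *cluster* is a $k$-branch all of whose nodes are full. It is a rooted tree with one of $k$ slots chosen on each edge, so there are $(km)^{m-1}\approx m!(ek)^m$ clusters on $m\ge1$ given nodes. Up to a polynomial factor, $Z_m(H)$ thus counts the ways to complete $H$ by one cluster of size $m$ on $R$ and by pendants. The next lemma bounds all completions that we need in terms of these.

**Lemma 6.** *If $A$ is large enough, the number of $G\in\Omega_R$ whose skeleton extends $H$ is $\lesssim n^{-p(H)}Z(H)$.*

*Proof.* Let $X$ be the set of skeleton nodes outside $H$. Call a node of $X$ *cheap* if its parent is small, or if its base lies in the closed neighborhood in $H$ of a pendant of $H$. A cheap node is not full. Let $g$ be the number of nodes of $X$ that are medium or cheap.

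Each pendant of $H$ has a neighbor in $X$, because the skeleton has no pendants. It therefore lies in the base of a maximal deleted subtree, whose head is cheap. A base contains at most one pendant of $H$, so $g\ge p(H)$.

A small node of $X$ that is not cheap has a port as its base. It is not a pendant, so it has a child, which is cheap. Thus at most $2g$ nodes of $X$ are not full.

Fix $g$. At a cost of $n^{O(g+1)}$, fix also the node $u_0$, the number $a$ of full nodes in $X$, and the kinds of the other nodes of $X$ in label order. Suppose that $b$ of them are medium, and let $L=M-|X|$. The labels can be assigned in at most $M!/(a!L!)$ ways. We count the remaining choices, recording subsets by their positions in ordered bases.

*Nodes that are not full.* A base is specified by a vertex and a set of positions. Up to a factor $n^{O(1)}$, this gives $2^k$ choices for a small node, $2^{0.99k}$ for a cheap small node, and $\sum_{j\ge\ell-1}\binom kj\le2^{k/10}$ for a medium node.

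*Full nodes.* These form maximal clusters, which we weigh at $x=1/(ek)$. The clusters on one slot have total weight $1/k$. Those of height at least $j$ have weight $\lambda_j^{(1)}/k$, where $\lambda_j^{(1)}$ is the quantity in Lemma 3 for treewidth one, with $\rho_1=1/e$.

A cluster that hangs from $H$ is either a whole deleted subtree or has a child that is not full. The sets of clusters of the first type weigh at most $\exp(2+\sum_{j\le n}\lambda_j^{(1)})=n^{O(1)}$. There are at most $2g$ clusters of the second type, each with at most $n^2$ possible bases. The clusters hanging from nodes of $X$ that are not full contribute at most $e^{2g/k}$. So the full nodes can be arranged in at most $n^{O(g+1)}a!(ek)^a$ ways.

*Pendants.* Each has at most $c=c(H)+ac_0+0.51\,bc_0$ choices.

The count is thus at most $n^{O(g+1)}M!\,V(a,L,c)$ times the number of choices for the nodes that are not full. We now trade these nodes for pendants or full nodes. For a small node we use
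$$V(a,L+1,c)\ge V(a,L,c)\,2^{k-1}/n.$$
For a medium node, write $c=c'+0.51c_0$, where $c'\ge c_0$. Since $(y+1)^2y\ge(y+0.51)^3$ for $y\ge1$,
$$V(a+1,L,c'+c_0)^2\;V(a,L+1,c')\ge V(a,L,c)^3\,2^k/n.$$
So one of the two possible trades multiplies $V$ by at least $(2^k/n)^{1/3}$. After all trades, $M!\,V$ equals $Z_m(H)$ for some $m$.

Up to polynomial factors, each trade pays for the choices of its node. For a medium or cheap node it does so with a factor $2^{k/100}$ to spare. The count for a given $g$ is therefore at most $n^{C_1(g+1)}2^{-gk/100}Z(H)$, where $C_1$ does not depend on $A$. Take $A\ge100(C_1+1)$ and sum over $g\ge p(H)$. □

**Lemma 7.** *If $\kappa\le|R|=k\le r$, then $\sum_{G\in\Omega_R}(f(G)-\bar f(R))^2\lesssim2^{\min(k,n/2)}\mathcal E(\Omega_R)$.*

*Proof.* Put $\eta^2=2^{\min(k,n/2)}\mathcal E(\Omega_R)/|\Omega_R|$.

*Neighboring fibers.* Let $F(J)$ be the mean of $f$ on $\mathcal F(J)$. On a product space, the variance is at most the sum of the expected variances in the single coordinates (Efron and Stein 1981). A fiber is a product space, and $f_v$ does not depend on the port chosen by $v$. Hence
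$$\sum_{G\in\mathcal F(J)}(f(G)-F(J))^2\le\mathcal E(\mathcal F(J)).\tag{11}$$

Let $J^+$ be $J$ with a simplicial vertex $v$ added. Let $\mathcal A\subseteq\mathcal F(J^+)$ consist of the graphs in which all vertices outside $J^+$ use ports of $J$. Then $|\mathcal A|=\Phi(J)/c(J)$. Moving $v$ to a uniform port of $J$ turns a uniform element of $\mathcal A$ into a uniform element of $\mathcal F(J)$. By (2) and (11),
$$(F(J^+)-F(J))^2\le\frac{6\,\mathcal E(\mathcal F(J^+))}{|\mathcal A|}+\frac{4\,\mathcal E(\mathcal F(J))}{\Phi(J)}.\tag{12}$$

*The path.* Let $m(H)$ be the least maximizer of $Z_m(H)$. With $L=n-|H|-m$ and $c=c(H)+mc_0$,
$$\frac{Z_{m+1}(H)}{Z_m(H)}=\frac{ekL}{c}\Big(1+\frac{c_0}c\Big)^{L-1}.\tag{13}$$
This expression increases with $L$ and decreases with $c$. So $Z_m(H)$ increases up to $m=m(H)$. Deleting a leaf from $H$ removes at most $c_0$ ports, so it raises $m(H)$ by zero or one. It can raise it only if $|H|+m(H)<n$, because (13) is less than 1 at $L=1$.

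Take a uniform $G\in\Omega_R$. Name its skeleton $S$ forward and give the remaining names to the pendants, so that $G$ is still uniform. Let $T$ be an independent uniform cluster on $R$ with $N$ nodes, named backward. We follow a path through the graphs $(S|i)\cup(T|m)$:

1. Start at $S$, and increase $m$ from 0 to $m(S)$.
2. While $i>0$, first increase $m$ to $m(S|i-1)$, and then decrease $i$ by one.

The path has at most $2n$ steps and ends at $T|m^*$, where $m^*=m(R)$. Because we grow before we delete, the smaller end of each step in the second stage has $m=m(H)$, where $H$ is its $S$-part.

*Congestion.* We claim that
$$\begin{aligned}\mathbb E\,\#\{\text{steps with smaller end }J\}&\lesssim n^{-p(J)}\,\Phi(J)/|\Omega_R|,\\ \mathbb E\,\#\{\text{steps between }J\text{ and }J^+\}&\lesssim n^{-p(J^+)}\,\Phi(J)/|\Omega_R|.\end{aligned}\tag{14}$$
There are at most $n+1$ ways to split $J$ into an $S$-part $H$ and a $T$-part with $m$ nodes. In each of them $p(J)=p(H)$. Put $M=n-|H|$. By Lemma 4(b) for treewidth one, the probability of a given $T$-part, conditional on the $S$-part, is
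$$\lesssim\binom Mm^{-1}\frac{(ek)^{-m}}{m!}=\frac{\Phi(J)}{Z_m(H)}.$$

The $S$-part equals $H$ with probability $\lesssim n^{-p(H)}Z_m(H)/|\Omega_R|$. In the second stage this is Lemma 6, whose bound is invariant under renaming. In the first stage it holds because $p(H)=0$, $\Pr(S=H)=Z_0(H)/|\Omega_R|$ and $Z_0(H)\le Z_m(H)$. This proves the first line of (14).

The second line follows at once for steps that grow $T$, since these do not change $p$. For a step that deletes a node from the $S$-part $H^+$, apply Lemma 6 to $H^+$ instead. We have $Z(H^+)\le Z(H)$, because $Z_j(H^+)\le Z_{j+1}(H)$ for every $j$. Also $\binom Mm\le n\binom{M-1}m$. This proves (14).

Now sum (12) along the path. Each $J^+$ has at most $n$ possible graphs $J$, and $\Phi(J)/|\mathcal A|=c(J)\le n2^k$. By Cauchy–Schwarz, (14) and (10),
$$\|F(S)-F(T|m^*)\|^2\lesssim2^k\,\mathcal E(\Omega_R)/|\Omega_R|.$$
This is $\lesssim\eta^2$ if $k\le n/2+\kappa$.

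If $k>n/2+\kappa$, then (13) is always less than 1, so $m=0$ throughout. Lemma 6 then bounds the expected number of visits to $J^+$ by $\lesssim n^{-p(J^+)}\Phi(J^+)/|\Omega_R|$. Since $c(J^+)\le2c(J)$, we have $\Phi(J^+)/|\mathcal A|\le2^{n-k}$. The factor $2^k$ therefore improves to $2^{n-k}$, and the bound is again $\lesssim\eta^2$.

*Labels.* Let $h(\sigma)=\mathbb E(F(T|m^*)\mid\sigma)$, a function of the last $m^*$ entries of $\sigma$. By Jensen's inequality and (11), both $F(S)$ and $f(G)$ are at distance $\lesssim\eta$ from $h(\sigma)$. It remains to show that $\operatorname{Var}h\lesssim\eta^2$. We may assume $m^*\ge1$.

The event that $S$ has exactly $m^*$ nodes is independent of $\sigma$. It has probability $\gtrsim1$, since the skeletons that are clusters of this size account for $\gtrsim Z(R)$ graphs, and $Z(R)\gtrsim|\Omega_R|$ by Lemma 6. Averaging $F(S)$ over this event gives a function $h'$ of the first $m^*$ entries of $\sigma$ with $\|h-h'\|\lesssim\eta$.

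By (13) at $m=m^*-1$, we have $1<ekn\,e^{N/m^*}2^{1-k}$, so $N>2m^*$. Every adjacent swap therefore fixes $h$ or $h'$. Now (1) gives $\operatorname{Var}h\lesssim\eta^2$. □

### Combining the treewidths

Let $w_k$ be the number of connected chordal graphs on $[n]$ with treewidth exactly $k$.

**Lemma 8.** *If $i\le j\le\lfloor n/2\rfloor$ or $\lfloor n/2\rfloor\le j\le i$, then $w_i\lesssim w_j$.*

*Proof.* For $k\le\kappa$, Lemma 4(a) gives $w_k\approx z_k:=n!\,\rho_k^{k-n}/k!$. By Lemma 2, the ratio
$$\frac{z_{k+1}}{z_k}=\frac{\rho_{k+1}}{k+1}\Big(\frac{\rho_k}{\rho_{k+1}}\Big)^{n-k}$$
is at least 1 for large $k<\kappa$, and at least a positive constant for bounded $k$.

For $k\ge\kappa$, put $L=n-k-m$ and $W(k,m)=\frac{n!}{k!}V(m,L,(m+1)2^k)$. We claim that
$$w_k\approx\max_{m\ge1}W(k,m).\tag{15}$$
For the upper bound, a graph of treewidth $k$ contains a $(k+1)$-clique $R\cup\{v\}$. Its skeleton extends this clique, so Lemma 6 applies. For the lower bound, count the rooted graphs whose skeleton is a cluster with $m$ nodes. Each underlying graph has at most $nk$ roots.

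We have $W(k,m+1)/W(k,m)\le en^2e^{n/(m+1)}2^{-k}$, so the maximum in (15) is attained at some $m\le2n/k$. Moreover,
$$\frac{W(k+1,m)}{W(k,m)}=\Big(1+\frac1k\Big)^m\frac{L}{(k+1)(m+1)}\,2^{n-2k-m-1}.$$
Let $C_2$ be a large constant.

- For $\kappa\le k\le n/2-C_2$ and the optimal $m$, this ratio is at least $2^{n-2k-2n/k}/36\ge1$.
- For $|k-n/2|\le C_2$, the optimal values of $m$ are bounded and the ratio is $\Theta(1)$.
- For $k\ge n/2+C_2$, it is at most 1 for every $m$.

So, up to constant factors, $z_k$ increases until $\kappa$, and the right side of (15) increases until $n/2$ and then decreases. Both estimates of $w_k$ hold at $k=\kappa$, and the lemma follows. □

*Proof of Theorem 1.* Put $k^*=\min(r,\lfloor n/2\rfloor)$ and $\Delta=2^{k^*}\mathcal E(\Omega)$.

*Upper bound.* A graph lies in at most $2n^2$ of the sets $\Omega_R$. By Lemmas 5 and 7,
$$\sum_{1\le|R|\le r}\ \sum_{G\in\Omega_R}(f(G)-\bar f(R))^2\lesssim\Delta.\tag{16}$$
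Let $R_j$ consist of the first $j$ entries of a uniform ordering of $[n]$. For $k\le r$, let $G_k$ be uniform among the graphs in $\Omega$ of treewidth $k$ in which $R_{k+1}$ is a clique. The pair $(G_k,R_{k+1})$ is uniform on a set of size between $w_k$ and $nw_k$. So (16) gives
$$\|f(G_k)-\bar f(R)\|^2\lesssim\Delta/w_k$$
when $R$ is any $k$-subset of $R_{k+1}$, and also when $R=R_{k+1}$ and $k<r$.

It follows that $\|\bar f(R_k)-\bar f(R_{k+1})\|^2\lesssim\Delta/w_k$ for $k<r$. By (1), it also follows that $\operatorname{Var}\bar f(R_{k^*})\lesssim\Delta/w_{k^*}$. Let $\mu=\mathbb E\bar f(R_{k^*})$. Passing from $k$ to $k^*$ one level at a time and using Lemma 8, we get
$$\|f(G_k)-\mu\|^2\lesssim\Delta/w_k.$$

Each graph in $\Omega$ of treewidth $k$ equals $G_k$ with probability at least $1/(nw_k)$. Summing over $k$ gives $\sum_{G\in\Omega}(f(G)-\mu)^2\lesssim\Delta$. Thus the spectral gap is $\gtrsim2^{-k^*}$. Since $\ln|\Omega|\le n^2$, we have $t_{\rm mix}\lesssim2^{k^*}$.

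*Lower bound.* Write $k=k^*$. If $k<\kappa$, the bound $t_{\rm mix}\ge1$ suffices. Otherwise, let $\mathcal S$ be the set of graphs in $\Omega$ of treewidth $k$ in which vertex 1 lies in a $(k+1)$-clique and vertex 2 does not. By symmetry, $|\mathcal S|\le|\Omega|/2$.

In the graphs counted for the lower bound in (15), with the optimal $m$, exactly $k+m<n$ vertices lie in $(k+1)$-cliques. Hence $|\mathcal S|\gtrsim w_k$, and $w_k\gtrsim|\Omega|$ by Lemma 8.

Let $\mathcal B$ consist of the graphs $G\in\Omega$ with a simplicial vertex $v$ of degree at least $k$ such that $G-v$ has treewidth at most $k$. A move that leaves $\mathcal S$ changes the cliques with more than $k$ vertices, so it starts or ends in $\mathcal B$.

Given such $v$ and $G-v$, there are at least $2^k-1$ admissible neighborhoods for $v$. At most $n(k+1)$ of them have size at least $k$. So $|\mathcal B|\lesssim2^{-k}|\Omega|$. For any chain as in the theorem, a stationary step leaves $\mathcal S$ with probability at most $2|\mathcal B|/|\Omega|$. Therefore $t_{\rm mix}\ge|\mathcal S|/(8|\mathcal B|)\gtrsim2^{k}$. □

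Sun and Bezáková also consider the chain that adds or deletes one edge at a time. Its lazy version on $\Omega$ holds with probability $1/2$. Otherwise it flips a uniform pair of vertices, provided that the result lies in $\Omega$.

**Corollary 1.** *For $2\le r\le n-1$, the lazy single-edge chain on $\Omega$ has mixing time $\lesssim8^r$. In particular, it mixes rapidly when $2\le r=O(\log n)$.*

*Proof.* We simulate a move of $v$ by at most $4n$ flips. First delete all but one of the edges at $v$. Then slide that edge along a path of $G-v$, adding the next edge before deleting the previous one. Finally add the remaining new edges. All intermediate graphs lie in $\Omega$ and share $G-v$, so each flip serves at most $2(n2^r)^2$ moves. By Cauchy–Schwarz, the Dirichlet form of Algorithm 1 is $\lesssim4^r$ times that of the single-edge chain. Now apply the spectral gap bound above. □

We have not optimized the exponent $C$ in Theorem 1, and our proof gives a large value. The exact polynomial factor, as a function of $n$ and $r$, is not determined here.
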